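\documentclass[a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{Lem}{Lemma}
\newtheorem{Thm}{Theorem}
\newcommand{\mA}{\mathcal{A}}
\newcommand{\mG}{\mathcal{G}}
\newcommand{\mS}{\mathcal{S}}
\renewcommand{\paragraph}[1]{\par\vspace{.15cm}\noindent\emph{#1~~}}

\title{Symmetric marks for acyclic preference systems:\\ a proof by one exchange}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Consider a finite undirected network in which each peer ranks its neighbors without ties. It is known that these rankings come from symmetric marks on the links if and only if they contain no preference cycle. We give a direct proof. Each link is marked according to the first preference chain, in dictionary order, that ends with it. A single exchange on that chain shows that the marks are correct. The proof uses no induction, no loving pair, no shortest cycle and no topological sort. We recover the whole equivalence theorem of Gai, Lebedev, Mathieu, de Montgolfier, Reynier and Viennot, including the strict inclusion of global preferences, which holds exactly when there are at least four peers.
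\end{abstract}

\noindent\textbf{Key-words:} P2P, stable roommates, acyclic preferences, symmetric marks, globally ranked pairs

\section{Introduction}

\paragraph{Motivation} A peer often chooses its partners by a quantity, such as latency, that has the same value at both ends of a link. Preferences obtained in this way cannot form a cycle. The main theorem of Gai et al.~\cite[Theorem~1]{gai} contains the converse: in a finite network without ties, all acyclic preferences arise from such a quantity. The difficulty is that the hypothesis only concerns cycles of distinct peers, whereas the marks must respect sequences of comparisons that can return many times to the same peer.

\paragraph{Previous work} The equivalence was also obtained, for the roommates problem, by Rodrigues-Neto~\cite{rn}.\footnote{We rely on the abstract of~\cite{rn} and on the account in~\cite{tt}. Its proof was not available to us for comparison.} We know of two ways to prove it.

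The first one, used in~\cite{gai}, rests on a theorem of Lebedev et al.~\cite{lebedev}: an acyclic instance with at least one link has a \emph{loving pair}, two peers that rank each other first. The link of such a pair receives the next mark and is deleted, and the process is repeated on what remains.

The second one turns the comparisons into a digraph whose vertices are the links, and sorts it topologically, as in Abraham, Levavi, Manlove and O'Malley~\cite{almm}. One must then show that a cycle of this digraph yields a preference cycle of distinct peers. Thraves Caro and Tomasi~\cite[Lemma~1]{tt} do so, for complete lists, by taking a shortest cyclic sequence and splitting it at a repeated peer.

\paragraph{Contribution} Both proofs use acyclicity to show that an ordering process can be carried to its end. We need no such process. We define the marks outright, for every finite instance without ties, and check each comparison by one exchange. Acyclicity is applied once, to a piece of a path closed by a link, so repeated peers never have to be dealt with.

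The theorem is not new, and the ingredients have a history. Preference chains appear in~\cite{lebedev}, where they serve for the easy direction. Lexicographically least paths are a classical description of depth-first search~\cite{dk}, which is itself a way to sort topologically~\cite{tarjan}. What we have not seen elsewhere is the definition of marks by least chains, together with the exchange that justifies it (Lemma~\ref{lem:main}).

\paragraph{Roadmap} Section~\ref{sec:model} fixes the vocabulary. Section~\ref{sec:equiv} states the theorem and proves it without any outside result. Section~\ref{sec:disc} compares the proof with the earlier ones, and Section~\ref{sec:concl} sums up.

\section{Definition of preference systems}
\label{sec:model}

The model is that of~\cite{gai}. Quotas and configurations play no part in the theorem and are left out.

\paragraph{Preference instance} An instance $L$ on a set $P$ of $n$ peers consists of a simple undirected \emph{acceptance graph} $(P,E)$, whose edges are called \emph{links}, and of a strict ranking $L(p)$ of the neighbors of each peer $p$. The rank of $q$ in $L(p)$ is $L(p,q)\in\{1,\dots,n-1\}$, and $p$ \emph{prefers} $q$ to $r$ when $L(p,q)<L(p,r)$.

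\paragraph{Marks} A mark matrix $m$ has a real entry $m(p,q)$ when $p$ and $q$ are neighbors, and the entry $\infty$ otherwise. It \emph{produces} $L$ if $m(p,q)<m(p,r)$ whenever $p$ prefers $q$ to $r$. The rankings being strict and total, the reverse implication then holds as well.

\paragraph{Global and symmetric preferences} We call $L$ \emph{global} if it is produced by marks of the form $m(p,q)=v(q)$ on the links, and \emph{symmetric} if it is produced by marks with $m(p,q)=m(q,p)$.

\paragraph{Acyclic preferences} A cycle of the acceptance graph, on three or more distinct peers, is a \emph{preference cycle} if all its peers prefer their successor to their predecessor. We call $L$ \emph{acyclic} if it has none.\footnote{Allowing repeated peers in a preference cycle leads to the same theorem: the proof of Lemma~\ref{lem:easy} is unchanged, and the hypothesis of Lemma~\ref{lem:main} only gets stronger.}

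\paragraph{Chains} A \emph{chain} is a path $p_0,\dots,p_k$ of distinct peers, with $k\geq1$, in which $p_i$ prefers $p_{i+1}$ to $p_{i-1}$ for $0<i<k$. Its \emph{last link} is the unordered pair $\{p_{k-1},p_k\}$. A single link, taken in either direction, is a chain.

\section{Equivalence of acyclic and symmetric preferences}
\label{sec:equiv}

\begin{Thm}[Gai et al.~\cite{gai}]\label{thm:main}
Write $\mG$, $\mA$ and $\mS$ for the sets of global, acyclic and symmetric instances on a given set of $n$ peers. Then
$$\mG\subseteq\mA=\mS,$$
and the inclusion is strict if and only if $n\geq4$.
\end{Thm}

The condition $n\geq4$ is left implicit in~\cite{gai}. We begin with the routine inclusions, go on to $\mA\subseteq\mS$, which is the substance of the theorem, and finish with strictness.

\begin{Lem}\label{lem:easy}
$\mG\subseteq\mS\subseteq\mA$.
\end{Lem}

\begin{proof}
The global marks $v(q)$ and the symmetric marks $v(p)+v(q)$ give each peer $p$ the same ranking. With symmetric marks, the marks of the successive links of a preference cycle would decrease strictly all the way round, which is impossible.
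\end{proof}

Now let $L$ be any instance. Along a chain $p_0,\dots,p_k$, let each peer write one letter: the rank of its successor, or $n$ if it has none. This gives the \emph{word} of the chain,
$$L(p_0,p_1)\ \ L(p_1,p_2)\ \cdots\ L(p_{k-1},p_k)\ \ n.$$
Compare words in dictionary order, and set, for each link $\{p,q\}$,
$$w(p,q)=\text{the least word of a chain with last link }\{p,q\}.$$
This is a minimum over a finite nonempty set, and it is symmetric in $p$ and $q$. To obtain numerical marks, let $m(p,q)$ be the number of links on which $w$ is less than $w(p,q)$.

\begin{Lem}\label{lem:main}
If $p$ lies on no preference cycle and prefers $q$ to $r$, then $w(p,q)<w(p,r)$. In particular, if $L$ is acyclic then $m$ produces $L$, so $\mA\subseteq\mS$.
\end{Lem}

\begin{proof}
Take a chain $C$ with last link $\{p,r\}$ and word $w(p,r)$. Let $x$ be the first peer of $C$ that belongs to $\{p,q\}$, and let $y$ be the other member of this pair. We claim that
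\begin{equation}
x\text{ prefers }y\text{ to each peer next to }x\text{ on }C.\tag{$*$}
\end{equation}
The peers next to $p$ on $C$ are $r$ and possibly a predecessor that $p$ ranks below $r$. So $p$ prefers $q$ to them, which is $(*)$ when $x=p$. If $x=q$, then $q$ comes before $p$ on $C$ and, by the previous sentence, is not next to it. The part of $C$ from $q$ to $p$, closed by the link $\{p,q\}$, is then a cycle on which every peer other than $q$ prefers its successor to its predecessor. It is not a preference cycle. Hence $q$ prefers $p$ to its successor on $C$, and therefore also to its predecessor on $C$, if any. This proves $(*)$.

Cut $C$ just after $x$ and append $y$. The peers remain distinct by the choice of $x$, so by $(*)$ we get a chain, with last link $\{p,q\}$. The letters before that of $x$ are unchanged. The letter of $x$ drops to $L(x,y)$, from either $n$ or the rank of a peer it likes less than $y$. Thus $w(p,q)<w(p,r)$.
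\end{proof}

\paragraph{Acyclic preferences that are not global.} The four-peer instance of~\cite{gai} also illustrates the marks. Its lists, best neighbor first, are
$$L(a):b,c,d\qquad L(b):a,c,d\qquad L(c):d,a,b\qquad L(d):c,a,b,$$
and the definition above gives:
\begin{center}
\begin{tabular}{l|cccccc}
link & $\{a,b\}$ & $\{c,d\}$ & $\{a,c\}$ & $\{a,d\}$ & $\{b,c\}$ & $\{b,d\}$\\\hline
a least chain & $a,b$ & $c,d$ & $b,c,a$ & $d,a$ & $b,c$ & $b,d$\\
word $w$ & $14$ & $14$ & $224$ & $24$ & $24$ & $34$\\
mark $m$ & $0$ & $0$ & $2$ & $3$ & $3$ & $5$
\end{tabular}
\end{center}
One reads off the last row that $m$ produces the four lists, so the instance is in $\mS=\mA$. Global marks would need $v(b)<v(c)$ for $a$ and $v(c)<v(b)$ for $d$, so it is not in $\mG$. For $n>4$, add the other peers with any links incident to them, and give these links distinct marks above $5$. The instance so produced is symmetric, and $a$ and $d$ still disagree.

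For $n\leq3$, every symmetric instance is global. If the graph is not a triangle, at most one peer has a comparison to make. If it is a triangle, let $v(p)$ be the sum of the marks of the two links at $p$. Then $v(q)-v(r)=m(p,q)-m(p,r)$ for distinct $p,q,r$, so $v$ produces the same lists as $m$. Theorem~\ref{thm:main} is proved.\hfill$\square$

\section{Discussion}
\label{sec:disc}

\paragraph{Comparison with earlier proofs} Written in full, the proof of $\mA\subseteq\mS$ in~\cite{gai,lebedev} has three stages. It follows first choices until they loop, in order to find a loving pair. It notes that deleting a link preserves acyclicity. It then iterates, and checks that the order of deletion agrees with every list.

The proof in~\cite{tt} also has three stages once the digraph is built. It converts a directed cycle into a cyclic sequence of peers, removes repetitions by a minimal counterexample, and calls on the existence of a topological order.

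Lemma~\ref{lem:main} replaces these stages by one exchange, made in the original instance. Its only background fact is that a finite nonempty set of words has a least element. The earlier proofs are not long, and the gain lies less in the number of lines than in the absence of any intermediate theorem. Loving pairs now come as a consequence: in an acyclic instance, the ends of a link of least mark rank each other first.

\paragraph{Instances with cycles} Deleting loving pairs gets stuck as soon as the instance has a preference cycle, and so does sorting its digraph. The marks $m$ are defined in all cases. By Lemma~\ref{lem:main}, they reproduce the whole list of each peer that lies on no preference cycle.

\paragraph{Computation} The definition of $w$ may range over exponentially many chains, and we do not propose it as an algorithm. The $O(n^2)$ construction time, which~\cite{gai} obtains in addition to the theorem, can be recovered afterwards with the sparse digraph of~\cite{tt}. Draw an arc from each link to the next one in the list of each of its ends. For an acyclic instance, $m$ increases along these arcs, so they form no directed cycle. There are at most $2|E|$ of them, and a topological sort returns distinct integer marks producing $L$ in time $O(n+|E|)$.

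\section{Conclusion}
\label{sec:concl}

In a finite acyclic instance without ties, the least word of a chain ending with a link can serve as the symmetric mark of that link. When a peer prefers another link, leaving the chain through that link at the first opportunity gives a smaller word. This observation proves the hard direction of the equivalence between acyclic and symmetric preferences.

\end{document}
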